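\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Dim}{\operatorname{Dim}}

\title{Confidence Sequences for Randomized Smoothing\\ Below the Iterated-Logarithm Boundary}
\author{Claude}
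\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential certification by randomized smoothing rests on a confidence sequence for a Bernoulli mean. Vor\'a\v{c}ek (2024) gave one of width $O(\sqrt{(\log(1/\alpha)+\log\log t)/t})$, which is optimal up to a constant factor. We determine the optimal width much more precisely, in two senses. In both, the answer lies below the boundary suggested by the law of the iterated logarithm. First, for regular $\ell_t$ and after a burn-in, the least failure probability compatible with worst-case width $\sqrt{2\ell_t/t}$ is of the order of $\sup_T\sum_{t=T}^{2^T}\sqrt{\ell_t}\,e^{-\ell_t}/t$, with universal constants. Thus the Kolmogorov--Erd\H{o}s series, which governs the classical constructions, is allowed to diverge. Second, we characterize which almost sure iterated-logarithm constants can be attained, as a function of the true mean. The classical constant can be halved at all rational means simultaneously, and it cannot be more than halved at any mean. It can be improved uniformly on a set exactly when a logarithmic packing dimension of that set is below one. Both optima are reached by a union bound whose schedule depends on the candidate mean.
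\end{abstract}

\section{Introduction}

\paragraph{Randomized smoothing:} A smoothed classifier predicts the class that a base classifier returns most often under random noise \citep{lecuyer,cohen}. Its certified radius is a function of the probability $p$ of this class. That probability has to be estimated, and each sample costs a forward pass. \citet{voracek} proposed to estimate it with a confidence sequence, so that sampling can stop as soon as the interval is short enough.

\paragraph{Width of confidence sequences:} Theorem~2.7 of \citet{voracek} shows that a union bound over geometrically spaced sample sizes gives intervals $I_t$ with failure probability $\alpha$ and
\begin{equation}\label{eq:source}
|I_t|\lesssim\sqrt{\frac{\log(1/\alpha)+\log\log t}{t}} .
\end{equation}
Optimality of this rate is attributed there to the law of the iterated logarithm (LIL). The sharpest constructions in the literature follow the LIL closely. Their width at mean $p$ is asymptotic to $\sqrt{8p(1-p)\log\log t/t}$, and their lower-order terms are dictated by the Kolmogorov--Erd\H{o}s integral test.

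\paragraph{What the LIL leaves open:} The LIL describes the distance between the sample mean and $p$. It therefore limits intervals centred at the sample mean, but an interval need not be centred there. We ask how narrow an \emph{arbitrary} confidence sequence can be.

\paragraph{Contributions:}
\begin{itemize}
\item Theorem~\ref{thm:worst} gives matching finite-sample bounds for the worst-case width. The constant factor in \eqref{eq:source} becomes an additive constant next to $\log(1/\alpha)$. The resulting integral test is strictly weaker than the Kolmogorov--Erd\H{o}s test: we attain widths at which centred intervals fail with probability one.
\item Proposition~\ref{prop:anchors} strengthens \eqref{eq:source} on every sample path. It removes the iterated logarithm from the expected width on any prescribed countable set of means.
\item Theorem~\ref{thm:point} characterizes all attainable almost sure LIL constants. The classical constant can be beaten by a factor of up to two. We identify the sets on which it can be beaten uniformly, and show that every confidence sequence obeys it outside a set of Hausdorff dimension zero.
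\end{itemize}

\paragraph{Notation:} Under $\Pbb_p$, the observations $X_1,X_2,\dots$ are independent Bernoulli variables with mean $p$. We put $S_t=X_1+\dots+X_t$ and $\hat p_t=S_t/t$. The Bernoulli relative entropy is $\kl(\cdot,\cdot)$, and $|I|$ is the length of an interval, with $|\emptyset|=0$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. Logarithms are natural unless a base is shown.

\subsection{Paper organization}
Section~\ref{sec:rs} sets up the estimation problem, and Subsection~\ref{sec:cs} reviews earlier work. The worst-case width is treated in Subsection~\ref{sec:worst} and the width at a given mean in Subsection~\ref{sec:point}. Examples and proofs are in the appendices.

\section{Randomized Smoothing}\label{sec:rs}

Fix a classifier $F$, an input $x$ and a class $y$. Let $X_i$ indicate whether $F(x+\delta_i)=y$, where the $\delta_i$ are independent noise vectors. For Gaussian noise with standard deviation $\sigma$, a mean $p>1/2$ certifies the Euclidean radius $\sigma\Phi^{-1}(p)$ \citep{cohen}. The lower end of an interval for $p$ gives a certificate, and the upper end shows how much further sampling could add to it. From here on we only use the Bernoulli model.

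\subsection{Confidence Sequences}\label{sec:cs}

\begin{definition}[Confidence sequence]
Let $\F_t$ be generated by $X_1,\dots,X_t$ and an independent random seed. A confidence sequence at level $1-\alpha$ is a sequence of $\F_t$-measurable closed intervals $I_t$, possibly empty, such that
\[
\Pbb_p(p\in I_t\text{ for all }t)\ge1-\alpha\qquad\text{for every }p\in[0,1].
\]
\end{definition}

\begin{remark}
Running intersections keep the coverage and do not increase any width, so we assume $I_{t+1}\subseteq I_t$. Coverage is always required at \emph{all} means, even when the width is studied only at some of them.
\end{remark}

\paragraph{Related work:} Confidence sequences go back to \citet{darling}. Write the worst-case width as $\sqrt{2\ell_t/t}$, with $\ell_t$ nondecreasing and tending to infinity. The Kolmogorov--Erd\H{o}s test \citep{erdos} states that, for a fair coin, $|\hat p_t-1/2|$ exceeds half of this width infinitely often with probability zero or one, according as
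\begin{equation}\label{eq:KE}
\sum_t\frac{\sqrt{\ell_t}\,e^{-\ell_t}}{t}
\end{equation}
converges or diverges. The mixtures of \citet{rs} approach this threshold, for instance with $\ell_t=\log\log t+(\frac32+\varepsilon)\log\log\log t+O(1)$. \citet{balsubramani} recently described convergence of \eqref{eq:KE} as the attainability criterion for mixture boundaries. Finite-sample bounds of LIL type are given by \citet{garivier}, \citet{howard} and \citet{orabona}. \citet{ramdas} attain the classical LIL constant in closed form.

Lower bounds for arbitrary procedures are less precise. Proposition~11 of \citet{duchi}, applied near $p=1/2$, gives $\ell_t\ge(\frac{1-\alpha}{8}-o(1))\log\log t$ infinitely often; see also \citet{vovk}. For tests of one null hypothesis, \citet{farrell}, \citet{chenli} and \citet{agrawal} prove iterated-logarithm lower bounds on the sample size. The last two works show that a test can be fast on only a sparse set of scales. We borrow from this literature the idea of charging the failure budget scale by scale.

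Favouring selected parameter values is also an old idea. It underlies Hodges' estimator, the theorem of \citet{lecam} that superefficiency is confined to null sets, and the intervals of \citet{pratt}. Subsection~\ref{sec:point} can be read as a time-uniform counterpart of that theory.

\subsection{Worst-case width}\label{sec:worst}

\paragraph{Intuition:} The following is informal. A bound on the worst-case width is binding only near $p=1/2$, where the variance is largest. A mean at distance $T^{-1/2}$ from $1/2$ has a variance smaller by a fraction of order $1/T$. This makes its errors negligible once $\log\log t$ is much larger than $T$. Before time $T$, the same mean is hard to tell from $1/2$, and we can protect it by shifting the interval towards $1/2$. The shift hurts the means that are about one width away from $1/2$, but each mean is in that position for only a bounded number of doublings of $t$. So no single mean pays for the whole series \eqref{eq:KE}. Each pays for one long but finite window of it.

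\begin{definition}[Profile]
A profile is a sequence $\ell=(\ell_t)_{t\ge t_0}$, with $t_0\ge1$, such that $\ell_{t_0}\ge2$ and $0\le\ell_t-\ell_s\le\log(t/s)$ for $t_0\le s\le t$. We put
\[
w_t=\sqrt{\frac{2\ell_t}{t}},\qquad h_t=\sqrt{\ell_t}\,e^{-\ell_t},\qquad
\E(\ell)=\sup_{T\ge t_0}\ \sum_{t=T}^{2^T}\frac{h_t}{t}.
\]
\end{definition}

\begin{algorithm}[h]
\caption{Shifted Confidence Sequence}\label{alg:shift}
\begin{algorithmic}
\STATE $I_t\gets[0,1]$ for $t<t_0$
\FOR{$t=t_0,t_0+1,\dots$}
\STATE $u_t\gets1+\log(t/t_0)$ and $g_t\gets\frac12\min\{\log u_t,\ell_t\}$
\STATE $\ell_t(q):=\begin{cases}
\ell_t+g_t&\text{if }|q-\frac12|\le w_t/2\quad\text{(inner zone)}\\
\ell_t-g_t&\text{if }w_t/2<|q-\frac12|\le2w_t\quad\text{(middle zone)}\\
\ell_t&\text{if }|q-\frac12|>2w_t\quad\text{(outer zone)}\end{cases}$
\STATE $C_t\gets\{q\in[0,1]:2t(\hat p_t-q)^2\le\ell_t(q)\}$
\STATE $I_t\gets I_{t-1}\cap(\text{closed convex hull of }C_t)$
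\ENDFOR
\end{algorithmic}
\end{algorithm}

The set $C_t$ is a union of at most five explicit intervals, so an update takes constant time.

\begin{theorem}\label{thm:worst}
There is a universal constant $C$ such that the following holds for every profile $\ell$.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:shift} has $|I_t|\le w_t$ for all $t\ge t_0$ on every sample path. Its failure probability is at most $C\,\E(\ell)$ at every mean.
\item[(b)] Let $t_0\ge C\ell_{t_0}^2$ and $\alpha\le1/2$. If any confidence sequence at level $1-\alpha$ has $|I_t|\le w_t$ for all $t\ge t_0$ on every sample path, then $\E(\ell)\le C\alpha$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:worst}. Note that $\E(\ell+b)\le\sqrt{1+b/2}\,e^{-b}\E(\ell)$ for $b\ge0$. Hence, in the setting of (b), if any procedure attains $\ell$, then Algorithm~\ref{alg:shift} attains $\ell+b$ at the same level, with a universal $b$. Example~\ref{ex:explicit} gives the resulting sharp form of \eqref{eq:source}.

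Every profile has $\ell_t=O(\log t)$, so the burn-in condition in (b) holds after we discard finitely many terms. Applying the theorem to the tails of $\ell$ gives an integral test.

\begin{corollary}\label{cor:test}
For a profile $\ell$, the following are equivalent.
\begin{enumerate}
\item[(i)] For every $\alpha\in(0,1)$ there are a time $t_1$ and a confidence sequence at level $1-\alpha$ with $|I_t|\le w_t$ for all $t\ge t_1$ on every sample path.
\item[(ii)] $\sum_{t=T}^{2^T}\sqrt{\ell_t}\,e^{-\ell_t}/t\to0$ as $T\to\infty$.
\end{enumerate}
\end{corollary}

Example~\ref{ex:divergent} exhibits a profile that satisfies (ii) although \eqref{eq:KE} diverges. These widths are attainable at every level, whereas centred intervals of the same widths miss $p=1/2$ infinitely often, almost surely.

\subsection{Width at a given mean}\label{sec:point}

\paragraph{Intuition:} Suppose we want short intervals when the mean is $p$. A candidate $q$ matters for this purpose only around the time $|q-p|^{-2}$, so it can spend much of its failure budget then. Only $p$ and its immediate neighbours have to spread their budget over all times. The interval then stretches from $p$ to about $\hat p_t$, instead of extending a full LIL radius on both sides of $\hat p_t$. This already strengthens \eqref{eq:source}.

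\begin{proposition}\label{prop:anchors}
Let $p_1,p_2,\ldots\in(0,1)$ and $0<\alpha\le1/2$. There is a confidence sequence at level $1-\alpha$ such that, for all $t\ge3$ and on every sample path,
\[
|I_t|\lesssim\min\left\{\sqrt{\frac{\log(1/\alpha)+\log\log t}{t}},\ \inf_{i\ge1}\left(|\hat p_t-p_i|+\sqrt{\frac{\log(i/\alpha)}{t}}\right)\right\}.
\]
In particular, $\Exp_{p_i}|I_t|\lesssim\sqrt{\log(i/\alpha)/t}$ for every $i$.
\end{proposition}

The proof is in Appendix~\ref{app:suff}. To see how far such gains can go, we compare the width with its classical value.

\begin{definition}[LIL constant]
For $p\in(0,1)$, let $c_I(p)$ be the least $c\in[0,\infty]$ such that
\[
\limsup_{t\to\infty}\frac{|I_t|}{\sqrt{8p(1-p)\log\log t/t}}\le c\qquad\Pbb_p\text{-almost surely}.
\]
\end{definition}

The classical constructions have $c_I\equiv1$ at best. Informally, keeping a candidate only while it is within $r$ LIL radii of $\hat p_t$ costs about $k^{-r^2}$ of its budget around time $4^k$. Two favoured means on opposite sides of $\hat p_t$ contribute the sum of their radii to the width. This suggests a purely metric notion.

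\begin{definition}[Thin sets]
Two distinct points of $[0,1]$ have \emph{scale} $k\ge1$ if their distance lies in $(2^{-k},2^{1-k}]$. A set $A$ is \emph{$x$-thin} if there are numbers $r_p(k)\ge0$, for $p\in A$ and $k\ge1$, with
\[
\sup_{p\in A}\sum_{k\ge1}k^{-r_p(k)^2}<\infty,\qquad
r_p(k)+r_{p'}(k)\le2x\quad\text{whenever }p,p'\in A\text{ have scale }k.
\]
Let $\iota(A)$ be the infimum of all $x>0$ such that $A$ is a countable union of $x$-thin sets.
\end{definition}

Constant radii slightly above one show that $\iota\le1$. Countable sets have $\iota=0$.

\begin{theorem}\label{thm:point}
Let $\alpha\in(0,1)$ and $f:(0,1)\to[0,\infty]$. A confidence sequence at level $1-\alpha$ with $c_I(p)\le f(p)$ for all $p$ exists if and only if
\[
f\ge\tfrac12\qquad\text{and}\qquad\iota(\{p:f(p)\le x\})\le x\quad\text{for all }x\ge\tfrac12.
\]
\end{theorem}

The proof is in Appendix~\ref{app:point}. We next compare $\iota$ with a dimension. Let $N(A,n)$ be the least number of sets of diameter at most $2^{-n}$ that cover a nonempty set $A$. Define
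\[
\dim_0A=\limsup_{n\to\infty}\frac{\log(1+\log N(A,n))}{\log n},\qquad
\Dim A=\inf\Big\{\sup_i\dim_0A_i:A\subseteq\bigcup_{i\ge1}A_i\Big\}.
\]
This is the construction of packing dimension \citep{tricot} with one more logarithm. It takes values in $[0,1]$.

\begin{proposition}\label{prop:dim}
Every nonempty $A\subseteq(0,1)$ satisfies
\[
\sqrt{\Dim A}\le\iota(A)\le\tfrac12\big(1+\sqrt{\Dim A}\big).
\]
\end{proposition}

The proof is in Appendix~\ref{app:dim}. Example~\ref{ex:cantor} shows that the lower bound is attained.

\begin{corollary}
Fix any level $1-\alpha\in(0,1)$.
\begin{enumerate}
\item[(i)] For nonempty $A\subseteq(0,1)$, we have $\min_I\sup_{p\in A}c_I(p)=\max\{\frac12,\iota(A)\}$, and a minimizer can be chosen with $c_I\le1$ everywhere. For the rationals the minimum is $\frac12$.
\item[(ii)] This minimum is below one if and only if $\Dim A<1$.
\item[(iii)] For $x\in[\frac12,1)$, the largest possible value of $\Dim\{c_I\le x\}$ is $x^2$.
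\item[(iv)] Every confidence sequence has $c_I\ge1$ outside a set of Hausdorff dimension zero.
\end{enumerate}
\end{corollary}

For (i), take $f=\max\{\frac12,\iota(A)\}$ on $A$ and $f=1$ elsewhere. Parts (ii) and (iii) then follow from Proposition~\ref{prop:dim} and Example~\ref{ex:cantor}. For (iv), part (iii) covers $\{c_I<1\}$ by countably many sets with $\log N(\cdot,n)=o(n)$, and such sets have dimension zero.

\section{Conclusion}

We determined the optimal worst-case width of a Bernoulli confidence sequence up to an additive constant in $\ell_t$, and the attainable pointwise LIL constants exactly. In both problems it is enough to let a union bound depend on the candidate mean.

The results are theoretical, and we report no experiments. The worst-case gain over \eqref{eq:KE} is very small, and the factor of two appears only when $\log\log t$ dominates $\log(1/\alpha)$. We therefore claim no speed-up at the sample sizes used in certification today. The constant in Theorem~\ref{thm:worst} is large and not optimized, and its converse does not cover times below the order $\ell_t^2$.

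\appendix

\section{Deferred examples}

\begin{example}[Sharp form of \eqref{eq:source}]\label{ex:explicit}
For $t\ge1$ and $b\ge0$, let
\[
v_t=4+\log t,\qquad L_t=\log(1/\alpha)+\log v_t+2\log\log v_t,\qquad\ell_t=L_t+\tfrac12\log L_t+b.
\]
Then $L_t\ge2$, and the derivative of $\ell_t$ in $\log t$ lies in $[0,1]$, so $\ell$ is a profile. Moreover, $h_t\le\sqrt{2+b}\,e^{-b}\alpha/(v_t\log^2v_t)$. For a universal $b$, Theorem~\ref{thm:worst}(a) therefore gives level $1-\alpha$ and
\[
|I_t|\le\sqrt{\frac{2L_t+\log L_t+2b}{t}}\qquad\text{for all }t\ge1.
\]
Here \eqref{eq:KE} converges, so classical methods also reach this profile. Part (b) adds two converses that hold for every procedure.

First, the term $\frac12\log L_t$ cannot be replaced by $\kappa\log L_t$ with $0\le\kappa<\frac12$. Indeed, start the profile at a suitable $t_0\asymp\log^2(1/\alpha)$. Then $\E(\ell)/\alpha\ge h_{t_0}/(4\alpha)\to\infty$ as $\alpha\to0$, by \eqref{eq:epoch} below.

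Second, for $\alpha\le1/2$ and any constant $b$, the profile $\log\log t+\frac32\log\log\log t+b$ is unattainable from any starting time. Its sum over $[T,2^T]$ grows like a multiple of $\log\log T$.
\end{example}

\begin{example}[An attainable profile with a divergent series]\label{ex:divergent}
Let $T_0$ be large and $T_i=2^{T_{i-1}}$. Define $\lambda_i\ge2$ by $\sqrt{\lambda_i}\,e^{-\lambda_i}=1/((i+1)\log T_i)$. The $\lambda_i$ increase, and $\lambda_i\le\log(T_i/T_{i-1})$ for $i\ge1$. Hence
\[
\ell_t=\min\{\lambda_i,\ \lambda_{i-1}+\log(t/T_{i-1})\},\qquad T_{i-1}\le t\le T_i,
\]
defines a profile. On this range,
\[
\frac1{(i+1)\log T_i}\le h_t\le\frac1{(i+1)\log T_i}+\frac{\sqrt{T_{i-1}/t}}{i\log T_{i-1}} .
\]
So the sum of $h_t/t$ over $(T_{i-1},T_i]$ is asymptotic to $1/i$, and \eqref{eq:KE} diverges. For $T>T_0$, the window $[T,2^T]$ meets at most two of these ranges, so Corollary~\ref{cor:test}(ii) holds. Both properties persist if we take the minimum of $\ell$ and any profile for which \eqref{eq:KE} converges.
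\end{example}

\begin{example}[Sparse Cantor sets]\label{ex:cantor}
For $\gamma\in(0,1)$, let $n_i=\lceil i^{1/\gamma}\rceil$ and $A=\{\frac12+\sum_{i\ge1}b_i4^{-n_i}:b_i\in\{0,1\}\}$. Two points whose digits first differ at $i$ are at distance between $\frac234^{-n_i}$ and $\frac434^{-n_i}$, so their scale is $2n_i$ or $2n_i+1$. Take $r_p(k)=\sqrt\gamma+\eta$ at these scales and $r_p(k)=2$ at the others. Letting $\eta\downarrow0$ gives $\iota(A)\le\sqrt\gamma$.

Under independent fair digits, a set of diameter at most $2^{-n}$ has outer probability at most $\exp(-cn^\gamma)$ for some $c>0$ and all large $n$. Some member of any countable cover of $A$ has positive outer probability, so $\Dim A\ge\gamma$. Proposition~\ref{prop:dim} now gives $\Dim A=\gamma$ and $\iota(A)=\sqrt\gamma$.
\end{example}

\section{Crossing probabilities}

We use two peeling bounds in the style of \citet{garivier}. The variance improvement in the first is a weak form of the inequality of \citet{kearns}. Both rely on Ville's inequality: a nonnegative supermartingale started at one ever reaches $y$ with probability at most $1/y$.

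\begin{lemma}\label{lem:cross}
Let $q\in[0,1]$, $a=q-\frac12$, $n\ge1$ and $L\ge1$. Then
\begin{align}
\Pbb_q\big(\exists t\in[n,4n]:2(1+a^2)\,t\,(\hat p_t-q)^2\ge L\big)&\le2e\sqrt L\,e^{-L},\label{eq:crossG}\\
\Pbb_q\big(\exists t\in[n,4n]:t\kl(\hat p_t,q)\ge L\big)&\le6eL\,e^{-L}.\label{eq:crossKL}
\end{align}
\end{lemma}

\begin{proof}
We may assume $0<q<1$. Let $x\in[0,1]$ and $d=x-q$. Since $\frac1{s(1-s)}\ge4+16(s-\frac12)^2$,
\[
\kl(x,q)=\int_q^x\frac{x-s}{s(1-s)}\,ds\ge2d^2\Big(1+\tfrac43a^2+\tfrac23(d+2a)^2\Big)\ge2(1+a^2)d^2.
\]
Put $v=1/(4(1+a^2))$. Then $\log\Exp_qe^{\lambda(X_1-q)}=\max_x\{\lambda(x-q)-\kl(x,q)\}\le\lambda^2v/2$. Thus $\exp(\lambda(S_t-tq)-\lambda^2vt/2)$ is a supermartingale for every $\lambda$.

Use $\lambda=\pm\sqrt{2L/(vm)}$, where $\sqrt m=\sqrt n\,(1+(2i-1)/\sqrt L)$ and $1\le i\le\lceil\sqrt L/2\rceil$. These are at most $2\sqrt L$ values. Each $t\in[n,4n]$ satisfies $L(\sqrt{t/m}-1)^2\le1$ for one of these $m$. If also $|S_t-tq|\ge\sqrt{2vLt}$, then for the appropriate sign the exponent is at least $L-L(\sqrt{t/m}-1)^2\ge L-1$. Ville's inequality gives \eqref{eq:crossG}.

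For \eqref{eq:crossKL}, cover $[n,4n]$ by $\lceil2L\rceil\le3L$ ranges of the form $[m/(1+1/L),m]$. Suppose that $t\kl(\hat p_t,q)\ge L$ and $\hat p_t>q$ at a time in such a range. Then $\hat p_t\ge x$, where $x>q$ solves $\kl(x,q)=L/m$. So the likelihood ratio of $x$ against $q$ is at least $e^{tL/m}\ge e^{L-1}$. This has probability at most $e^{1-L}$. The case $\hat p_t<q$ is the same.
\end{proof}

\section{Proof of Theorem~\ref{thm:worst}}\label{app:worst}

For $t_0\le s\le t$, the definition of a profile gives
\begin{equation}\label{eq:reg}
\frac{\ell_t}{\ell_s}\le\sqrt{\frac ts},\qquad
\Big(\frac st\Big)^{1/2}\le\frac{w_t}{w_s}\le\Big(\frac st\Big)^{1/4},\qquad
\frac st\le\frac{h_t}{h_s}\le1.
\end{equation}
Write $\E=\E(\ell)$. Since $2n\le2^n$, it follows that
\begin{equation}\label{eq:epoch}
h_n\le4\sum_{t=n}^{2n}\frac{h_t}t\le4\E\qquad(n\ge t_0).
\end{equation}

\subsection{Upper bound}

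\paragraph{Width.} Let $q,q'\in C_t$. If both are inner, then $|q-q'|\le w_t$ by the definition of the zone. If neither is inner, both are within $w_t/2$ of $\hat p_t$. If one is inner and the other middle, then
\[
|q-q'|\le\frac{\sqrt{\ell_t+g_t}+\sqrt{\ell_t-g_t}}{\sqrt{2t}}\le w_t.
\]
An inner and an outer point are more than $3w_t/2$ apart. They cannot both lie in $C_t$, because their radii add up to at most $(\sqrt{3/2}+1)w_t/2$. Hence $|I_t|\le w_t$.

\paragraph{Decay of $h_t$.} Given $t\ge t_0$, let $T=\max\{t_0,\lceil\log_2t\rceil\}$. Then $T\le t\le2^T$ and $T\le2\sqrt{tt_0}$, so
\[
\E\ge h_t\log(t/T)\ge h_t\big(\tfrac12\log(t/t_0)-\log2\big).
\]
Together with \eqref{eq:epoch}, this yields
\begin{equation}\label{eq:decay}
h_tu_t\le12\E.
\end{equation}
We may assume $12\E\le1$, as the claim is otherwise trivial. Then $\ell_t\ge\log u_t$, and so $g_t=\frac12\log u_t$.

\paragraph{Failure probability.} Fix the true mean $q$ and put $a=q-\frac12$. As $w_t$ decreases, $q$ can only move from the inner to the middle to the outer zone. We bound the probability that $q\notin C_t$ in each phase by \eqref{eq:crossG}.

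\emph{Inner phase.} Let $n=4^jt_0$ with $j\ge0$. On $[n,4n]$ the threshold is at least $\ell_n+g_n$. By \eqref{eq:decay}, this range contributes $\lesssim h_nu_n^{-1/2}\lesssim\E(1+j)^{-3/2}$. The sum over $j$ is $\lesssim\E$.

\emph{Middle phase.} Here $|a|/2\le w_t<2|a|$. By \eqref{eq:reg}, the phase is covered by four ranges $[n,4n]$. Let $s$ minimize $\ell_t-g_t\ge1$ over the phase. The contribution is $\lesssim h_s\sqrt{u_s}\lesssim\E$.

\emph{Outer phase.} Let $T$ be its first time, so that $a^2>4w_T^2\ge1/T$. Put $n_j=4^jT$. Apply \eqref{eq:crossG} with $L=(1+a^2)\ell_{n_j}$, and use $\ell_{n_j}\ge\log u_{n_j}\ge\log(1+j)$. The contribution is
\[
\lesssim\sum_{j\ge0}h_{n_j}(1+j)^{-1/T}.
\]
By \eqref{eq:decay}, the terms with $j\ge T^T$ add up to at most $12\E\int_{T^T}^\infty x^{-1-1/T}dx=12\E$. By \eqref{eq:epoch}, the other terms add up to at most four times the sum of $h_t/t$ over $[T,4^{T^T}T]$. We have
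\[
4^{T^T}T\le2^{3T^T},\qquad3T^T\le2^{T^2+2},\qquad T^2+2\le2^{2^T}.
\]
So four consecutive windows of the form $[T',2^{T'}]$ cover this range, and these terms add up to at most $16\E$. This proves (a). \qed

\subsection{Lower bound}

The plan is to place a prior near $1/2$ and show that each range $[n,4n]$ costs $\gtrsim h_n$ of the failure budget. An interval that is off-centre has already discarded likely means. An interval that is nearly centred has to discard likely means as it shrinks.

\paragraph{Reductions.} Let $\Lambda$ be a sufficiently large universal constant. Replacing $\ell$ by $\ell+\Lambda$ weakens the width requirement and reduces $\E$ by a factor of at most $e^\Lambda$. Taking $C\ge\Lambda^3$ and using \eqref{eq:reg}, we may thus assume
\[
\ell_t\ge\Lambda\quad\text{and}\quad t\ge\Lambda\ell_t^2\qquad\text{for all }t\ge t_0.
\]
In particular, $0.5\,w_n\le w_{4n}\le0.6\,w_n$.

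We may also assume that $I_t\subset\mathbb R$ has length exactly $w_t$ for $t\ge t_0$. Indeed, we can successively enlarge $I_t$ to this length inside the already enlarged $I_{t-1}$. This keeps the intervals nested and adapted, and it preserves coverage.

\paragraph{The prior.} Fix $T\ge t_0$ and set
\[
\bar\ell=\ell_T+2\log T,\qquad\delta=\bar\ell^{-1/2},\qquad J=[\tfrac12-\delta,\tfrac12+\delta].
\]
Both $\delta$ and $w_T/\delta=\sqrt{2\ell_T\bar\ell/T}$ are as small as we wish when $\Lambda$ is large. Draw the mean $\Theta$ uniformly from $J$, and let $\Pbb$ be the joint law. The posterior density given $\F_t$ is $\pi_t(y)\propto e^{-t\kl(\hat p_t,y)}$ on $J$. By Pinsker's inequality, its normalizer is at most $\sqrt{\pi/(2t)}$. Also $\kl(x,y)\le2(1+8\delta^2)(x-y)^2$ for $x,y\in J$. Therefore
\begin{equation}\label{eq:post}
\pi_t(y)\gtrsim\sqrt t\,\exp\big(-2t(1+8\delta^2)(y-\hat p_t)^2\big)\qquad\text{if }y,\hat p_t\in J.
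\end{equation}

For $n\ge T$, define the events
\[
R_n=\{\Theta\in I_n\setminus I_{4n}\},\qquad D_n=\{w_n/50<\dist(\Theta,I_n)\le w_n/30\}.
\]
We claim that
\begin{equation}\label{eq:claim}
\Pbb(R_n)+\Pbb(D_n)\gtrsim h_n\qquad\text{whenever }\ell_n\le\bar\ell.
\end{equation}
Write $w=w_n$, and let $G$ be the event that $\dist(\hat p_n,I_n)\le w/10$ and $[\hat p_n-w,\hat p_n+w]\subseteq J$. It occurs whenever $\Theta\in I_n$, $|\hat p_n-\Theta|\le w/10$ and $\dist(\Theta,J^c)\ge2w$. By Chebyshev's inequality,
\[
\Pbb(G)\ge\frac12-\frac{25}{2\ell_n}-\frac{2w}\delta\ge0.4 .
\]
Let $G'$ be the part of $G$ on which the midpoint of $I_n$ is more than $w/20$ away from $\hat p_n$.

\paragraph{Off-centre intervals.} On $G'$, one endpoint of $I_n$ is within $0.45w$ of $\hat p_n$. Consider the points beyond that endpoint whose distance from it lies in $(w/50,w/30]$. They form an interval of length $w/75$ within $w/2$ of $\hat p_n$. Since $\delta^2\ell_n\le1$, \eqref{eq:post} gives $\pi_n\gtrsim\sqrt n\,e^{-\ell_n}$ there. Hence
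\begin{equation}\label{eq:off}
\Pbb(D_n)\gtrsim h_n\Pbb(G').
\end{equation}

\paragraph{Nearly centred intervals.} Let $m=\lceil\ell_n/40000\rceil$ and $s_i=n+\lfloor3ni/m\rfloor$ for $0\le i\le m$. Then $s_i-s_{i-1}\le4n/m$. Let $x_i=\hat p_{s_i}$, let $\mu_i$ be the midpoint of $I_{s_i}$, and let $d_i=w_{s_{i-1}}-w_{s_i}$. We have
\[
\Exp(x_i-x_{i-1})^2\le\frac14\Big(\frac1{s_{i-1}}-\frac1{s_i}\Big)\le\frac1{mn}.
\]
So $V=\sum_i|x_i-x_{i-1}|$ has mean at most $\sqrt{m/n}\le w/200$. By Markov's inequality, $G''=(G\setminus G')\cap\{V\le w/20\}$ satisfies
\begin{equation}\label{eq:mass}
\Pbb(G')+\Pbb(G'')\ge0.3 .
\end{equation}

Call a point of $I_{s_{i-1}}\setminus I_{s_i}$ \emph{costly} if it is within $(w_{s_{i-1}}+d_i)/2$ of $x_i$. Let $e_i$ be the total length of the costly points removed at step $i$. We show that, on $G''$,
\begin{equation}\label{eq:drift}
|\mu_i-x_i|\le|\mu_{i-1}-x_i|+e_i-d_i/2 .
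\end{equation}
If $|\mu_{i-1}-x_i|\le d_i/2$, then every removed point is costly, so $e_i=d_i$. The midpoint moves by at most $d_i/2$, and \eqref{eq:drift} follows.

Otherwise, assume by symmetry that $\mu_{i-1}>x_i+d_i/2$. If a length $z$ is removed on the left, then
\[
\mu_i-x_i=\mu_{i-1}-x_i+z-d_i/2>0.
\]
It suffices to check that the points removed on the left are costly. They are at least $x_i-w_{s_{i-1}}/2$. They are also at most the left endpoint of $I_{s_i}$. That endpoint is at most $\mu_0$, because $I_{s_i}\subseteq I_n$ and $w_{s_i}\ge w/2$. Finally, $\mu_0\le x_i+w/10$ on $G''$. This proves \eqref{eq:drift}.

Summing \eqref{eq:drift} and using the triangle inequality, we obtain on $G''$
\[
\sum_ie_i\ge\tfrac12(w_n-w_{4n})-|\mu_0-x_0|-V\ge w/10 .
\]
By \eqref{eq:reg}, $d_i\le2w_{s_i}/m$. So a costly point $y$ of step $i$ is within $\frac12w_{s_i}(1+4/m)$ of $x_i$. On $G''$, both $y$ and $x_i$ lie in $J$, and
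\[
2s_i(1+8\delta^2)(y-x_i)^2\le(\ell_n+\log4)(1+8/\ell_n)(1+4/m)^2\le\ell_n+C'
\]
for a universal $C'$. By \eqref{eq:post}, $\pi_{s_i}(y)\gtrsim\sqrt n\,e^{-\ell_n}$. Consequently,
\[
\Pbb(R_n)=\Exp\sum_{i=1}^m\int_{I_{s_{i-1}}\setminus I_{s_i}}\pi_{s_i}(y)\,dy\gtrsim h_n\Pbb(G'').
\]
With \eqref{eq:off} and \eqref{eq:mass}, this proves \eqref{eq:claim}.

\paragraph{Summation.} Let $n$ run over $T,4T,16T,\dots$. The events $R_n$ are disjoint. So are the events $D_n$, because a positive value of $\dist(\Theta,I_n)/w_n$ grows by a factor of at least $5/3$ from $n$ to $4n$. All these events imply a failure of coverage. Thus \eqref{eq:claim} gives
\[
\sum_{n:\,\ell_n\le\bar\ell}h_n\lesssim\alpha,
\]
and in particular $h_T\lesssim\alpha$. At most $T$ further values of $n$ lie in $[T,2^T]$. Each has $\ell_n>\ell_T+2\log T$, and hence $h_n\le h_T/T$, since $\sqrt x\,e^{-x/2}$ decreases for $x\ge1$. Finally, $\sum_{t=n}^{4n-1}h_t/t\le3h_n$. We conclude that $\sum_{t=T}^{2^T}h_t/t\lesssim\alpha$ for every $T\ge t_0$, which is (b). \qed

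\section{Proofs of Theorem~\ref{thm:point} and Proposition~\ref{prop:anchors}}\label{app:point}

\subsection{Sufficiency}\label{app:suff}

We first show that for a nonempty $x$-thin set $A$ with $x\ge\frac12$, and for any $\alpha$, there is a confidence sequence with $c_I\le x$ on $A$.

\paragraph{Construction.} Capping the radii at $2$ preserves thinness. We extend them to the closure $\bar A$ as follows. For $a\in\bar A$, choose points of $A$ converging to $a$ along which every radius converges, and let $r_a(k)$ be the limits. Fatou's lemma preserves the bound on the sums. If $a,a'\in\bar A$ have scale $j$, their approximants eventually have scale $j-1$ or $j$. Therefore
\begin{equation}\label{eq:closure}
r_a(j')+r_{a'}(j')\le2x\qquad\text{for some }j'\in\{j-1,j\}.
\end{equation}

For $q\in[0,1]$, let $a(q)$ be a nearest point of $\bar A$. Let $j(q)$ be the scale of the pair $q,a(q)$, with $j(q)=\infty$ if $q\in\bar A$. Define
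\[
\beta_q(j)=\frac1{j\log^2(j+1)}+j^{-r_{a(q)}(j)^2}+\mathbf 1\{j=j(q)\},\qquad
\alpha_k(q)=\frac\alpha M\sum_{j\ge1}\frac{\beta_q(j)}{(1+|k-j|)^2}.
\]
The sums $\sum_j\beta_q(j)$ are bounded in $q$. We can thus fix $M$ so that $\sum_{k\ge1}\alpha_k(q)\le\alpha$ for all $q$. Let $L_k(q)>1$ solve $6eLe^{-L}=\alpha_k(q)$, and put
\[
C_t=\{q:t\kl(\hat p_t,q)\le L_k(q)\}\qquad\text{for }4^{k-1}\le t<4^k.
\]
Let $I_t$ be the intersection of the closed convex hulls of $C_1,\dots,C_t$. It depends on finitely many bits, so it is measurable. By \eqref{eq:crossKL}, its level is $1-\alpha$.

\paragraph{Width.} Let $k\to\infty$. The three terms of $\beta_q$ give the following bounds, uniformly in $q$ and in $|j-k|\le\log k$:
\begin{equation}\label{eq:three}
\frac{L_k(q)}{\log k}\le1+o(1),\qquad
\frac{L_k(q)}{\log k}\le r_{a(q)}(j)^2+o(1),\qquad
\frac{L_k(q)}{\log k}=o(1)\ \text{ if }j(q)=j.
\end{equation}
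Fix $p\in A$ and put $z_t=\sqrt{2p(1-p)\log\log t/t}$, which is of order $2^{-k}\sqrt{\log k}$. By the LIL, almost every path has $\hat p_t-p=O(z_t)$. Fix such a path. By the first bound in \eqref{eq:three} and Pinsker's inequality, $C_t$ lies within $O(z_t)$ of $p$. Expanding $\kl$ near $(p,p)$ then gives, uniformly in $q\in C_t$,
\[
|q-\hat p_t|\le\Big(\sqrt{L_k(q)/\log k}+o(1)\Big)z_t.
\]
Note that any distance between $2^{-k}$ and $O(z_t)$ has scale $k+O(\log\log k)$. For $q,q'\in C_t$ there are three cases.
\begin{itemize}
\item One of them, say $q$, is more than $2^{-k}$ away from $\bar A$. Since $|q-a(q)|\le|q-p|=O(z_t)$, the third bound in \eqref{eq:three} applies to $q$. The first applies to $q'$. Thus $|q-q'|\le(1+o(1))z_t$.
\item Both are within $2^{-k}$ of $\bar A$, and $|a(q)-a(q')|\le2^{-k}$. Then $|q-q'|=o(z_t)$.
\item Both are within $2^{-k}$ of $\bar A$, and $|a(q)-a(q')|>2^{-k}$. Then \eqref{eq:closure} and the second bound in \eqref{eq:three} give $|q-q'|\le(2x+o(1))z_t$.
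\end{itemize}
As $2x\ge1$, we get $|I_t|\le(x+o(1))\,2z_t$. That is, $c_I(p)\le x$.

\paragraph{General $f$.} Suppose that $f$ satisfies the conditions of the theorem. For all rationals $\frac12\le x<x'$, cover $\{f\le x\}$ by countably many $x'$-thin sets. Enumerate all these sets, apply the construction to the $i$-th one with failure probability $\alpha/(i(i+1))$, and intersect the resulting intervals. The intersection has level $1-\alpha$ and satisfies $c_I\le f$. \qed

\begin{proof}[Proof of Proposition~\ref{prop:anchors}]
Apply the construction to $A=\{p_i\}$ with $r\equiv2$ and failure probability $\alpha/(i(i+1))$, and intersect over $i$. Here $M$ can be taken universal. For $i=1$, the first term of $\beta_q$ gives $L_k(q)\lesssim\log(k/\alpha)$. Pinsker's inequality then yields the first bound.

For the second bound, let $q$ belong to the $i$-th set $C_t$, and suppose that $D=2^k|q-p_i|>1$. Then $0\le k-j(q)\le\log_2D$, so $L_k(q)\lesssim\log(i/\alpha)+\log D$. Since $2^k\asymp\sqrt t$, Pinsker's inequality gives
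\[
D\lesssim\sqrt t\,|\hat p_t-p_i|+\sqrt{\log(i/\alpha)}+\sqrt{\log D}.
\]
The last term can be absorbed into the left side at the cost of a constant. The resulting bound also holds when $D\le1$, and it bounds the diameter of $C_t$ as claimed.
\end{proof}

\subsection{Necessity}

Let $I$ be any confidence sequence at level $1-\alpha$, and put $\varepsilon=(1-\alpha)/5$. Since $\iota$ is monotone, it suffices to verify the two conditions for $f=c_I$.

\paragraph{Localization.} Suppose that $c_I(p)<y<\infty$. Choose a closed interval $K\subset(0,1)$ with rational endpoints and with $p$ in its interior. Take it so short that $v=\min_{q\in K}q(1-q)$ satisfies $y^2v>c_I(p)^2p(1-p)$. Then $\Pbb_p$-almost surely,
\[
|I_t|\le b_t:=y\sqrt{8v\log\log t/t}\qquad\text{for all large }t.
\]
The point $p$ leaves the nested intervals at most once. Hence we can choose $n\ge16$ such that the stopping time
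\[
\zeta_p=\inf\{t>n:|I_t|>b_t\ \text{ or }\ p\in I_{t-1}\setminus I_t\}
\]
satisfies $\Pbb_p(\zeta_p<\infty)\le\varepsilon$. Below, $k$ is large, and all estimates are uniform over the means $p$ that share the same $(y,K,n)$.

Let $t(d)$ be the first time after $n$ with $b_t<d$. Uniformly in $d\in(2^{-k},2^{1-k}]$, we have $t(d)\,d^2\sim8y^2v\log k$. Put
\[
s_k=\lfloor4^k/\log k\rfloor,\qquad\omega_p(k)=\Pbb_p\big(s_k<\zeta_p\le t(2^{-k})\big).
\]
A time $t$ lies in $(s_k,t(2^{-k})]$ only if $|k-\log_4t|=O(\log\log k)$. For $\eta>0$, the sum of $k^{-\eta}$ over these $k$ is bounded in $t$. Therefore
\begin{equation}\label{eq:budget}
\sup_p\sum_kk^{-\eta}\,\omega_p(k)<\infty\qquad\text{for every }\eta>0.
\end{equation}

\paragraph{Change of measure.} Let $d\in(2^{-k},2^{1-k}]$, and let $q\in K$ satisfy $|q-p|=\theta d$ with $\theta\in[0,1]$. We claim that, uniformly in $d$ and $\theta$,
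\begin{equation}\label{eq:com}
\Pbb_q(\zeta_p\le t(d))\ge2\varepsilon\quad\Longrightarrow\quad\omega_p(k)\ge k^{-4y^2\theta^2-o(1)}.
\end{equation}
By Pinsker's inequality, $\Pbb_p$ and $\Pbb_q$ differ on $\F_{s_k}$ by $O(d\sqrt{s_k})=o(1)$ in total variation. So the event $B=\{s_k<\zeta_p\le t(d)\}$ has $\Pbb_q(B)\ge\varepsilon-o(1)$.

Let $Z$ be the log-likelihood ratio of $q$ against $p$ at time $t(d)$. Under $\Pbb_q$, its variance is $O(\log k)$ and its mean is at most
\[
\frac{t(d)\,\theta^2d^2}{2v}=(4y^2\theta^2+o(1))\log k.
\]
By Chebyshev's inequality, $Z$ exceeds its mean by $(\log k)^{3/4}$ with probability $o(1)$. Now $\omega_p(k)\ge\Pbb_p(B)=\Exp_q[e^{-Z}\mathbf 1_B]$ gives \eqref{eq:com}.

\paragraph{The bound $c_I\ge\frac12$.} Suppose that $c_I(p)<y<\frac12$. Take $d=2^{1-k}$ and $q=p+d$. Since $I_n$ is closed, $\Pbb_p(q\in I_n,\,p\notin I_n)\to0$ as $k\to\infty$. The same holds under $\Pbb_q$, because $n$ is fixed. Coverage at $q$ therefore gives
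\[
\Pbb_q\big(p\in I_n,\ q\in I_{t(d)}\big)\ge5\varepsilon-o(1).
\]
On this event, either $p$ has left by time $t(d)$, or $|I_{t(d)}|\ge d>b_{t(d)}$. In both cases $\zeta_p\le t(d)$. By \eqref{eq:com}, $\omega_p(k)\ge k^{-4y^2-o(1)}$. This contradicts \eqref{eq:budget}, as $4y^2<1$.

\paragraph{Thinness of the sublevel sets.} Fix $y>x\ge\frac12$ and $\eta>0$. Split $\{c_I\le x\}$ into countably many parts according to $(K,n)$, and fix one part.

For a Borel set $U$, let $\nu(U)$ be $2^n$ times the expected number, under $\Pbb_{1/2}$, of endpoints of $I_n$ in $U$. This is a finite measure. We can thus split $K$ into finitely many single points and intervals $U$ with $\nu(U)\le\varepsilon$. Single points are thin. Let $A$ be the intersection of our part with one such interval $U$.

On $\F_n$ we have $\Pbb_q\le2^n\Pbb_{1/2}$ for every $q$. If $I_n$ meets $U$ and has no endpoint in $U$, then it contains $U$. Coverage at $q$ hence gives
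\[
\Pbb_q(U\subseteq I_n)\ge4\varepsilon\qquad\text{for every }q\in U.
\]

Let $p,p'\in A$ have distance $d$ and large scale $k$. If $U\subseteq I_n$, then $\min\{\zeta_p,\zeta_{p'}\}\le t(d)$, because an interval of length at most $b_{t(d)}$ cannot contain both points. So for each $q=p+\theta(p'-p)$ with $\theta\in[0,1]$, the hypothesis of \eqref{eq:com} holds for $p$ or for $p'$. Define $\rho_p(k)\in[0,1]$ by
\[
k^{-\rho_p(k)^2}=\max\{\omega_p(k),1/k\}.
\]
There is then a $k_0$, independent of the pair, such that for $k\ge k_0$ and every $\theta\in[0,1]$,
\begin{equation}\label{eq:either}
\rho_p(k)\le2y\theta+\eta\qquad\text{or}\qquad\rho_{p'}(k)\le2y(1-\theta)+\eta.
\end{equation}

It follows that $\rho_p(k)+\rho_{p'}(k)\le2y+3\eta$. If $\rho_p(k)\le2\eta$, this holds because $\rho_{p'}(k)\le1<2y$. Otherwise, choose $\theta$ with $2y\theta=\rho_p(k)-2\eta$. The first alternative in \eqref{eq:either} fails, and the second is the desired inequality.

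Finally, set $r_p(k)=\rho_p(k)+\eta$ for $k\ge k_0$, and $r_p(k)=0$ for $k<k_0$. For $k\ge k_0$ we have $k^{-r_p(k)^2}\le k^{-\eta^2}(\omega_p(k)+1/k)$. By \eqref{eq:budget}, the sums over $k$ are bounded uniformly in $p\in A$. So $A$ is $(y+\frac52\eta)$-thin. Letting $y\downarrow x$ and $\eta\downarrow0$ gives $\iota(\{c_I\le x\})\le x$. \qed

\section{Proof of Proposition~\ref{prop:dim}}\label{app:dim}

\paragraph{Lower bound.} It suffices to show that an $x$-thin set $A$ has $\dim_0A\le x^2$. Call $p$ \emph{marked} at $k$ if $r_p(k)\le x$. Every pair of scale $k$ contains a point marked at $k$. If $M$ bounds the sums in the definition of thinness, then each point is marked at no more than $Mn^{x^2}$ indices $k\le n$.

We partition $A$ recursively, starting from the single cell $A$. At step $k$, each cell has diameter at most $2^{1-k}$. Its unmarked points contain no pair of scale $k$, so they form a set of diameter at most $2^{-k}$. Give this set the label $0$. Split the marked points into two sets of diameter at most $2^{-k}$, with labels $1$ and $2$.

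After $n$ steps, each nonempty cell is identified by a word in $\{0,1,2\}^n$ with at most $Mn^{x^2}$ nonzero letters. Hence $N(A,n)\le(2n+1)^{Mn^{x^2}}$, and $\dim_0A\le x^2$.

\paragraph{Upper bound.} Since $\iota\le1$, it suffices to show that $\dim_0A<\gamma<1$ implies $\iota(A)\le\frac12(1+\sqrt\gamma)$. For each $n\ge1$, pick one point from each set of an optimal cover of $A$ at diameter $2^{-n}$. Let $\nu$ be the mixture of the uniform laws on these finite sets, with weights $1/(n(n+1))$. Put $m_p(k)=\nu([p-2^{-k},p+2^{-k}])$. Then $\log(1/m_p(n))=O(n^\gamma)$ uniformly in $p\in A$.

Call $k$ \emph{light} for $p$ if $m_p(k+1)\le\frac12m_p(k-2)$. The product of the ratios $m_p(k+1)/m_p(k-2)\le1$ over $1\le k\le n$ telescopes, and it is at least $m_p(n+1)^3$. So each $p\in A$ has $O(n^\gamma)$ light indices up to $n$.

Let $p,p'\in A$ have scale $k$. The closed balls of radius $2^{-k-1}$ around them are disjoint. Both balls lie within distance $2^{2-k}$ of each of the two points. Hence $k$ is light for the point whose ball has the smaller mass.

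For $\eta>0$, set $r_p(k)=\sqrt\gamma+\eta$ at light indices and $r_p(k)=1+\eta$ at the others. Summing over dyadic ranges of $k$ shows that $\sum_kk^{-r_p(k)^2}$ is bounded uniformly in $p$. Every pair of scale $k$ has $r_p(k)+r_{p'}(k)\le1+\sqrt\gamma+2\eta$. Letting $\eta\downarrow0$ completes the proof. \qed

\end{document}
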